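\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\stoppf}{\hfill$\blacksquare$\medskip}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{High-Dimensional Integrated Coefficient Estimation\\ with Time-Varying Sparsity Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study high-dimensional diffusion regressions in which few of the $p$ covariates are active at any one time, while the active set may change.
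Existing estimators of the integrated coefficient assume that it is itself sparse, and we ask what can be done without this assumption.
We first show that the $k$th largest integrated coefficient of an $s$-sparse diffusion is of order at most $(s/k)^2$, and that this order is sharp.
We then determine the minimax rates from $n$ observations, including their logarithmic factors.
They are $s(\log p/n)^{1/3}$ in the $\ell_1$ norm and $s^{1/2}(\log p)^{1/4}n^{-5/12}$ in the $\ell_2$ norm.
Thresholding after integration, as in the thresholded debiased Dantzig estimator, gives at best $n^{-1/4}$ and $n^{-3/8}$.
To attain both optimal rates, we propose a procedure that thresholds at stopping times over several time scales.
We call it Sequential Thresholding And Projection (STAP).
All results extend to weak sparsity, and none requires a sparse inverse volatility matrix.
\end{abstract}

\section{Introduction}\label{SEC-1}

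Regression with more covariates than observations is feasible when the coefficient vector is sparse.
For a constant vector with $s$ nonzero entries, the LASSO \citep{tibshirani} and the Dantzig selector \citep{candes} have $\ell_1$ and $\ell_2$ errors of order $s\sqrt{\log p/n}$ and $\sqrt{s\log p/n}$, and these rates are optimal \citep{ye}.

In high-frequency finance, regression coefficients move over time, and the usual target is their time integral \citep{mykland,akx}.
To handle hundreds of candidate factors, \citet{kos} proposed the thresholded debiased Dantzig (TED) estimator, which debiases local Dantzig selectors, integrates them, and thresholds the integral.
\citet{shin23,shin24} extended this approach to heavy tails and noisy observations.
The theory of TED rests on two sparsity conditions, one for the instantaneous coefficient and one for the integrated coefficient.
Other global methods assume that one small set of covariates is active over the whole period \citep{klopp,kolokolov}.
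Local methods, such as those of \citet{chenhe} and \citet{zhu}, concern the coefficient at a given time.

However, a stock may be exposed to few factors at each time and to many factors over a month.
\citet{kos} offer this as a possible reason for the good performance of ridge regression in their data, and they leave the study of diffusions with time-varying sparsity patterns open.
This raises two questions.
How dense can the integral of a sparse diffusion be?
How well can it be estimated when only the instantaneous coefficient is known to be sparse?

In this paper, we answer both questions.
Consider exact sparsity for simplicity.
We show that the $k$th largest integrated coefficient is of order at most $(s/k)^2$.
This is a consequence of the martingale structure, and it fails for general paths with the same modulus of continuity.
The bound suggests treating the integrated coefficient as a weakly sparse vector and thresholding it as before.
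We show that this loses a power of $n$, because integration discards the information on when each covariate was active.
We then construct an estimator that uses this information, and we prove matching lower bounds.
Table \ref{Table1} summarizes the rates.
To our knowledge, these are the first minimax results for an integrated coefficient vector under instantaneous sparsity alone.

\begin{table}[h]
\centering
\caption{Convergence rates under exact sparsity.}\label{Table1}
\begin{tabular}{lll}
\toprule
 & $\ell_1$ norm & $\ell_2$ norm\\
\midrule
Constant coefficient, minimax & $s(\log p/n)^{1/2}$ & $s^{1/2}(\log p/n)^{1/2}$\\
Changing support, minimax (Theorems \ref{Thm2}--\ref{Thm3}) & $s(\log p/n)^{1/3}$ & $s^{1/2}(\log p)^{1/4}n^{-5/12}$\\
Thresholding the integral, at best (Theorem \ref{Thm4}) & $s(\log p/n)^{1/4}$ & $s^{1/2}(\log p/n)^{3/8}$\\
\bottomrule
\end{tabular}
\end{table}

The closest results outside high-frequency regression concern Gaussian sequence models.
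\citet{cct} and \citet{cctv} found the minimax and adaptive rates for the sum of the entries of one sparse vector, and \citet{cd} studied sums of vectors most of which are zero.
In our problem, every summand may be nonzero, and the $p$ coordinates share one sparsity budget.
Moreover, the noise is neither Gaussian nor symmetric, and the coefficient process may depend on it.

The paper proceeds as follows.
Section \ref{SEC-2} describes the model.
Section \ref{SEC-3} presents the STAP procedure, its convergence rates, and the lower bounds.
Section \ref{SEC-4} concludes, and the Appendix contains the proofs.

\section{The model set-up}\label{SEC-2}

We work with the regression model of \citet{kos}:
\begin{equation}\label{model}
\begin{aligned}
dY_t&=\beta_t^\top dX_t+dZ_t, & dX_t&=\mu_t\,dt+\sigma_t\,dB_t,\\
dZ_t&=\nu_t\,dW_t, & d\beta_t&=\mu_{\beta,t}\,dt+\nu_{\beta,t}\,dW^\beta_t,
\end{aligned}
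\end{equation}
where $X_t$ and $\beta_t=(\beta_{1t},\ldots,\beta_{pt})^\top$ are $p$-dimensional.
Here $(B,W)$ and $W^\beta$ are standard Brownian motions of dimensions $p+1$ and $p$ for a common filtration $(\FF_t)$, and the dependence between them is arbitrary.
All drift and volatility processes are predictable.
We write $\Sigma_t=\sigma_t\sigma_t^\top$, $\Omega_t=\Sigma_t^{-1}$, and $\Sigma_{\beta,t}=\nu_{\beta,t}\nu_{\beta,t}^\top$.
We observe $(X,Y)$ at times $t_i=i/n$, $i=0,\ldots,n$, and estimate
\[
I\beta=(I\beta_j)_{j=1,\ldots,p}=\int_0^1\beta_t\,dt .
\]

For $\delta\in[0,1)$, and with $0^0=0$, the instantaneous sparsity condition is
\begin{equation}\label{spot}
\sup_{0\le t\le1}\sum_{j=1}^p|\beta_{jt}|^\delta\le s_p\quad\text{a.s.}
\end{equation}
The case $\delta=0$ is exact sparsity.
\citet{kos} and \citet{shin23} also require
\begin{equation}\label{integrated}
\sum_{j=1}^p|I\beta_j|^\delta\le s_p\quad\text{a.s.}
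\end{equation}
When $\delta=0$, condition \eqref{integrated} says that, apart from exact cancellations, at most $s_p$ covariates are ever active.
We keep \eqref{spot} and drop \eqref{integrated}.
Thus, whenever a coefficient returns to zero, any other covariate may take its place.

\section{High-frequency regression with changing supports}\label{SEC-3}

\subsection{Estimation procedure}

We begin with notation.
For a vector or matrix, $\|\cdot\|_{\max}$ is the largest absolute entry.
For a matrix, $\|\cdot\|_1$ is the largest absolute column sum.
The $j$th unit vector is $e_j$.
Positive constants $c$ and $C$ do not depend on $n$, $p$, or $s_p$, and they may differ between lines.
Let $\Delta_i^nA=A_{t_i}-A_{t_{i-1}}$, $x_i=\sqrt n\,\Delta_i^nX$, and $y_i=\sqrt n\,\Delta_i^nY$, and set
\[
\gamma=\frac{1-\delta}{3-\delta},\quad c_\delta=\frac{(1-\delta)^2}{24},\quad
\epsilon_n=\sqrt{\frac{\log p}{n}},\quad k_0=\lceil n^{1/2}\rceil,\quad k=\lceil n^{1-\gamma}\rceil,\quad h=\frac kn .
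\]

We first build a running estimator of the integral of each coefficient, using only past data.
For $k_0\le i\le n$, let $\hat\beta_i$ be the local Dantzig selector
\begin{equation}\label{Dantzig}
\hat\beta_i=\arg\min\|\beta\|_1\quad\text{s.t.}\quad
\Big\|\frac1{k_0}\sum_{m=i-k_0+1}^{i}x_m(y_m-x_m^\top\beta)\Big\|_{\max}\le\lambda_n,
\end{equation}
where $\lambda_n=n^{c_\delta-1/4}$.
To remove its bias, divide $\{k_0+1,\ldots,n\}$ into consecutive \emph{blocks} of $k$ indices, the last of which may be shorter.
Define
\[
\eta=\sqrt{\frac{\log p}{k}},\qquad K=\frac{h}{\epsilon_n},\qquad
\Phi(g)=\frac1\eta\log\sum_{m=1}^p2\cosh(\eta g_m),\quad g\in\mathbb R^p .
\]
For each coordinate $j$, we compute scalar weights $w_{ji}$ and vectors $G_{ji}$ recursively by
\begin{equation}\label{weights}
w_{ji}=-K\,\nabla\Phi(G_{ji}^-)^\top x_i,\qquad G_{ji}=G_{ji}^-+w_{ji}x_i-e_j ,
\end{equation}
where $G_{ji}^-=0$ if $i$ is the first index of a block and $G_{ji}^-=G_{j,i-1}$ otherwise.
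The vector $G_{ji}$ measures how far the weights are from isolating the $j$th covariate, and each new weight pushes it back toward zero.
The running estimator is given by $U_{jk_0}=0$ and
\begin{equation}\label{running}
U_{ji}=U_{j,i-1}+\frac1n\Big\{w_{ji}y_i-G_{ji}^\top\hat\beta_i+(G_{ji}^-)^\top\hat\beta_{i-1}\Big\}.
\end{equation}

Next, we discard the times at which the $j$th covariate appears inactive.
For each \emph{level} $l\ge0$ with $H_l=2^lh\le1$, merge consecutive groups of $2^l$ blocks into \emph{windows}, the last of which may be shorter, and set
\[
\theta_l=H_l^{(2-\delta)/(1-\delta)} .
\]
We say that a window $J=\{i_J+1,\ldots,i_J'\}$ is \emph{triggered} if $|U_{ji}-U_{ji_J}|>\theta_l$ for some $i\in J$.
Let $\tau_{jJ}$ be the first such $i$, with $\tau_{jJ}=i_J'$ if there is none.
We keep only the increments that follow the trigger:
\begin{equation}\label{sequential}
S_{jl}=\sum_J\big(U_{ji_J'}-U_{j\tau_{jJ}}\big),\qquad T_{jl}=H_l\times\#\{J:J\text{ is triggered}\}.
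\end{equation}
We add a level $l=-1$ at which nothing is discarded, with $S_{j,-1}=U_{jn}$ and $T_{j,-1}=1$.

High levels keep little noise but may miss part of the integral, and low levels do the opposite.
To combine them, define
\begin{equation}\label{intervals}
\mathcal I_{jl}=\Big[S_{jl}-C_0\epsilon_n\sqrt{T_{jl}},\ S_{jl}+C_0\epsilon_n\sqrt{T_{jl}}\Big],
\end{equation}
where $C_0$ is a large constant.
Starting from zero, we project successively onto $\mathcal I_{jl}$, from the highest level down to $l=-1$.
Finally, we project onto $[-M,M]$, where $M$ is the bound in Assumption \ref{assumption1} below.
We denote the result by $\tilde{I\beta}_j$ and call $\tilde{I\beta}=(\tilde{I\beta}_j)_{j=1,\ldots,p}$ the STAP estimator.
Algorithm \ref{STAP} lists the steps.

\begin{algorithm}[h]
\caption{STAP estimation procedure.}\label{STAP}
\begin{algorithmic}
\State \textbf{Step 1} Compute the local Dantzig selectors \eqref{Dantzig}.
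\State \textbf{Step 2} For each $j$, compute the weights \eqref{weights} and the running estimator \eqref{running}.
\State \textbf{Step 3} For each $j$ and each level, add up the increments after the triggers as in \eqref{sequential}.
\State \textbf{Step 4} Project zero onto the intervals \eqref{intervals} in decreasing order of $l$, and then onto $[-M,M]$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Step 3 resembles soft thresholding in each window.
However, thresholding an asymmetric noise variable creates a bias, which accumulates over the windows.
In \eqref{sequential}, the decision to keep an increment is made before it is observed, so the leading noise term remains a martingale at every threshold.
This allows thresholds of the order of the noise level, which we need for the sharp $\ell_2$ rate.
\end{remark}

\begin{remark}
Several ingredients come from earlier work.
Step 1 is the local estimator of \citet{kos}.
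Debiasing by approximately balancing weights follows \citet{jm}, and predictable weights were used for adaptively collected data by \citet{dmst} and \citet{djm}.
The recursion \eqref{weights} is an exponentiated gradient algorithm \citep{kivinen}.
As in \citet{ajt}, we use an online algorithm to control a sum of gradients.
Step 4 is a variant of the methods of \citet{lepski} and \citet{gn}, and \citet{cctv} used a scheme of this type to choose the threshold for a sparse sum.
\end{remark}

\subsection{Asymptotic results}

Our analysis uses the following conditions, in which $M\ge1$ and $\delta\in[0,1)$ are fixed.

\begin{assumption}\label{assumption1}
Conditions (a)--(c) hold a.s.\ for all $t,u\in[0,1]$.
\begin{itemize}
\item[(a)] $\|\Sigma_t-\Sigma_u\|_{\max}\le M|t-u|^{1/2}$.
\item[(b)] The entries of $\beta_t$, $\mu_{\beta,t}$, $\nu_t$, $\Sigma_t$, and $\Sigma_{\beta,t}$ are bounded by $M$ in absolute value. Also, $\|\Omega_t\|_1\le M$ and $\mu_t^\top\Omega_t\mu_t\le M$.
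\item[(c)] Each of $\sum_j|\beta_{jt}|^\delta$, $\sum_j|\mu_{\beta,jt}|^\delta$, and $\sum_j\Sigma_{\beta,jjt}^{\delta/2}$ is at most $s_p$, where $s_p\ge1$.
\item[(d)] $p\ge n^{1/2}$ and $s_p\log p\le n^{c_\delta}$.
\end{itemize}
\end{assumption}

We denote by $\PP$ the class of models \eqref{model} that satisfy (a)--(c).

\begin{remark}
Conditions (a)--(c) are those of \citet{kos} with three changes.
We omit \eqref{integrated}, and we omit their $\ell_q$ sparsity condition on $\Omega_t$.
On the other hand, we strengthen the entrywise bound on $\mu_t$ to a bound on the squared maximal Sharpe ratio $\mu_t^\top\Omega_t\mu_t$.
The largest eigenvalue of $\Sigma_t$ may diverge.
Condition (d) is narrower than their growth condition, and we have not optimized $c_\delta$.
It covers their leading example $s_p=\log p$ whenever $p\ge n^{1/2}$ grows polynomially.
\end{remark}

The first theorem describes how much of \eqref{integrated} follows from the other conditions.

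\begin{theorem}\label{Thm1}
(i) For every model in $\PP$ and every $x\in(0,1]$, we have
\[
\E\,\#\Big\{j:\int_0^1|\beta_{jt}|\,dt\ge x\Big\}\le Cs_p\,x^{-1/(2-\delta)} .
\]
Consequently, $\E\sum_j|I\beta_j|^r\le C_rs_p$ for every $r>1/(2-\delta)$.

(ii) There is $c>0$ such that, if $0<x\le c$ and $p\ge s_px^{-1/(2-\delta)}$, then for some model in $\PP$ with deterministic $\beta$, at least $cs_px^{-1/(2-\delta)}$ entries of $I\beta$ equal $x$.
\end{theorem}

\begin{remark}
By Markov's inequality, the $m$th largest $|I\beta_j|$ is $O_P\{(s_p/m)^{2-\delta}\}$.
Integration thus changes the sparsity exponent from $\delta$ to $1/(2-\delta)$, which lies strictly between $\delta$ and $1$.
In particular, \eqref{integrated} does not follow from the other conditions.
The martingale structure matters here.
A $1$-sparse path that is merely $1/2$-H\"older can visit $m$ coordinates, each for time $1/m$ and with height of order $m^{-1/2}$.
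This gives $m^{-3/2}$ instead of $m^{-2}$.
\end{remark}

We now give the convergence rates of the STAP estimator.

\begin{theorem}\label{Thm2}
Suppose that Assumption \ref{assumption1}(d) holds, and choose $C_0$ large enough in terms of $M$ and $\delta$.
Then, for large $n$ and every model in $\PP$, we have
\begin{equation}\label{upper}
\E\|\tilde{I\beta}-I\beta\|_1\le Cs_p\Big(\frac{\log p}{n}\Big)^{\gamma}
\quad\text{and}\quad
\E\|\tilde{I\beta}-I\beta\|_2^2\le Cs_p\,n^{-\gamma}\sqrt{\frac{\log p}{n}} .
\end{equation}
If, in addition, $\sum_j(\int_0^1|\beta_{jt}|\,dt)^\delta\le s_p$ a.s., the same estimator satisfies
\begin{equation}\label{fixed}
\E\|\tilde{I\beta}-I\beta\|_1\le C\big(s_p\epsilon_n^{1-\delta}+s_p^2\epsilon_n\big).
\end{equation}
\end{theorem}

\begin{remark}
The additional condition holds for a fixed support of size $s_p$ with $\delta=0$, and it coincides with \eqref{integrated} when no coefficient changes sign.
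Theorem 4 of \citet{kos} bounds the $\ell_1$ error of TED by $Cs_pb_n^{1-\delta}$, where $b_n\ge\max\{s_p\epsilon_n\log p,\ n^{-(2-\delta)/4}\}$.
When $b_n\le1$, the bound \eqref{fixed} is of smaller order, and for $\delta>0$ and slowly growing $s_p\log p$ the gain is a power of $n$.
Thus, allowing the support to change costs nothing relative to TED when it does not change.
We do not claim \eqref{fixed} when $I\beta$ is sparse only because of cancellation.
\end{remark}

\subsection{Lower bounds}

The following theorem shows that both rates in \eqref{upper} are optimal in $n$, $p$, and $s_p$.

\begin{theorem}\label{Thm3}
Under Assumption \ref{assumption1}(d), we have, for large $n$,
\[
\inf_{\hat\vartheta}\sup_{\PP}\E\|\hat\vartheta-I\beta\|_1\ge cs_p\Big(\frac{\log p}{n}\Big)^{\gamma}
\quad\text{and}\quad
\inf_{\hat\vartheta}\sup_{\PP}\E\|\hat\vartheta-I\beta\|_2^2\ge cs_p\,n^{-\gamma}\sqrt{\frac{\log p}{n}},
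\]
where the infima are over all estimators.
The bounds remain true if $(X,Z)$ is a standard Brownian motion and $\beta$ is deterministic and Lipschitz.
\end{theorem}

\begin{remark}
For $\delta=0$, the rates can be understood as follows.
An exposure whose size and duration are both $n^{-1/3}$ cannot be detected, and the total integral of such exposures can be $s_pn^{-1/3}$.
The worst case for the $\ell_2$ norm divides this total among the covariates in portions of order $\epsilon_n$, the largest that the full sample does not reveal.
The squared error is then $s_pn^{-1/3}\epsilon_n$.
Since these paths are Lipschitz, the Brownian part of $\beta$ does not affect the rates.
Neither does the unknown volatility matrix.
\end{remark}

TED thresholds a preliminary estimator of $I\beta$ at a level that is at least twice its max-norm error bound.
The next theorem shows that no choice of the preliminary estimator makes this scheme optimal.
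It also covers ridge and all other shrinkage rules applied to an ideal preliminary estimator.

\begin{theorem}\label{Thm4}
Suppose that Assumption \ref{assumption1}(d) holds and that $\hat\vartheta$ has one of the following forms.
\begin{itemize}
\item[(i)] $\hat\vartheta_j=0$ whenever $|\hat{I\beta}_j|<h_n$, where the estimator $\hat{I\beta}$ and the deterministic level $h_n$ satisfy $P(\|\hat{I\beta}-I\beta\|_{\max}\le h_n/2)\ge1/2$ for every model in $\PP$.
\item[(ii)] $\hat\vartheta$ is a function of $I\beta+n^{-1/2}\mathcal N$, where $\mathcal N$ is an independent standard normal vector.
\end{itemize}
Then, for large $n$ and $r=1,2$, we have
\[
\sup_{\PP}\E\|\hat\vartheta-I\beta\|_r^r\ge cs_p\,\epsilon_n^{\,r-1/(2-\delta)} .
\]
\end{theorem}

Up to logarithmic factors, this bound exceeds the minimax risk by the factor $n^{(1-\delta)^2/\{2(2-\delta)(3-\delta)\}}$ for both values of $r$.

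\subsection{Discussion on the tuning parameter selection}

The block length, the weights, and the thresholds are explicit functions of $n$, $p$, and $\delta$.
For example, when $\delta=0$, the shortest window has length about $n^{-1/3}$, and a window of length $H$ has threshold $H^2$.
The procedure does not use $s_p$, and the bound $M$ enters only in Step 4.
Besides at most $n$ Dantzig programs, it takes $O(np^2)$ operations, and it does not estimate an inverse matrix by linear programming.
Our guarantees are asymptotic, and we have not studied data-driven choices of $C_0$ and $\delta$ or finite sample performance.

\section{Conclusion}\label{SEC-4}

In this paper, we studied integrated coefficients when the set of active covariates changes over time.
We found that integration changes the sparsity exponent of a diffusion from $\delta$ to $1/(2-\delta)$, and that this weaker sparsity alone does not lead to optimal estimation.
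By thresholding before integration, at stopping times and over several scales, the STAP estimator attains the minimax rates in the $\ell_1$ and $\ell_2$ norms simultaneously.
The optimal rates under jumps, microstructure noise, or faster growth of $s_p$ remain open.

\appendix
\section{Proofs}

We write $s=s_p$, $L=\log p$, and $\epsilon=\epsilon_n$.
Assumption \ref{assumption1}(b)--(c) implies
\begin{equation}\label{l1}
\|\beta_t\|_1\le Ms,\qquad\|\mu_{\beta,t}\|_1\le Ms,\qquad\sum_j\Sigma_{\beta,jjt}^{1/2}\le Ms .
\end{equation}
Since $8c_\delta\le\gamma\le1/3$, Assumption \ref{assumption1}(d) implies
\begin{equation}\label{growth}
n\le p^2,\qquad sL\le n^{1/24},\qquad n^{-\gamma}\le h\le2n^{-\gamma},\qquad(sL)^8h\le2,\qquad s^3\epsilon\le n^{-\gamma}.
\end{equation}

\subsection{Proof of Theorem \ref{Thm1}}

The following lemma limits how fast the support can move.
It is also the main tool for Theorem \ref{Thm2}.

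\begin{lemma}\label{lem-mass}
Consider at most $2/H$ deterministic nonoverlapping intervals $J\subset[0,1]$, each of length at most $H$.
Let $\zeta_{jJ}\ge0$ be random variables with $\E[\zeta_{jJ}\mid\FF_{\inf J}]\le\theta$.
Then
\[
\E\sum_j\sum_J\min\Big\{\int_J|\beta_{jt}|\,dt,\ \zeta_{jJ}\Big\}\le2s(\theta/H)^{1-\delta}+2MsH .
\]
\end{lemma}

\noindent\textbf{Proof.}
By Jensen's inequality, $\Gamma_{jt}=|\beta_{jt}|+\int_0^t|\mu_{\beta,ju}|\,du$ is a submartingale.
Hence, for $t\in J=[u,v]$,
\[
\E[\,|\beta_{jt}|\mid\FF_u]\le|\beta_{ju}|+\E[\Gamma_{jv}-\Gamma_{ju}\mid\FF_u].
\]
The mean of a minimum is at most the minimum of the means.
Thus, the conditional mean of the $(j,J)$ term given $\FF_u$ is at most
\[
\min\{H|\beta_{ju}|,\theta\}+H\,\E[\Gamma_{jv}-\Gamma_{ju}\mid\FF_u].
\]
The first part is at most $H|\beta_{ju}|^\delta(\theta/H)^{1-\delta}$, whose sum is at most $2s(\theta/H)^{1-\delta}$.
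The expectations of the second part add up to at most $H\sum_j\E\Gamma_{j1}\le2MsH$, by \eqref{l1}.
\stoppf

We next construct the paths used in all lower bounds.
Take $\alpha>0$ with $\alpha^{1-\delta}\le1/4$, and set
\[
d=\lfloor\alpha^{-(1-\delta)}/4\rfloor,\qquad m_0=\lfloor s\rfloor\lfloor\alpha^{-\delta}\rfloor,\qquad
\phi(t)=\max\big[0,\min\{\alpha,\ t,\ 1/(2d)-t\}\big].
\]
Divide $[0,1]$ into $d$ equal \emph{periods}, and consider $m_0$ \emph{slots}, arranged in groups of size $\lfloor s\rfloor$ numbered $g=0,\ldots,\lfloor\alpha^{-\delta}\rfloor-1$.
In the period starting at $u$, each slot in group $g$ produces the \emph{pulse} $\phi(t-u-g\alpha)$.
Assign each pulse to a coordinate, using distinct coordinates within a period, and let $\beta_{jt}$ be the sum of the pulses assigned to $j$.

Since $\lfloor\alpha^{-\delta}\rfloor\alpha\le1/(4d)$, the pulses vanish on the last quarter of each period, and at most one group rises or falls at any time.
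Hence, the right derivative of $\beta$ has at most $s$ nonzero entries, each equal to $\pm1$.
Also, $\sum_j|\beta_{jt}|^\delta\le m_0\alpha^\delta\le s$.
With $X=B$ and $Z=W$, the model therefore belongs to $\PP$, and it still does if $\beta$ is multiplied by a number in $[0,1]$.
The number of pulses $m_0d$ and their common area $\varpi=\alpha\{1/(2d)-\alpha\}$ satisfy
\begin{equation}\label{pulse}
\frac{s}{32\alpha}\le m_0d\le\frac{s}{4\alpha},\qquad\alpha^{2-\delta}\le\frac{\alpha}{4d}\le\varpi,\qquad\int\phi^2\le4\alpha^{3-\delta}.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{Thm1}.}
For (i), partition $[0,1]$ into intervals of length $H=x^{(1-\delta)/(2-\delta)}$, the last possibly shorter.
If $\int_0^1|\beta_{jt}|\,dt\ge x$, then $\sum_J\min\{\int_J|\beta_{jt}|\,dt,x\}\ge x$.
Since $(x/H)^{1-\delta}=H$, Lemma \ref{lem-mass} with $\zeta_{jJ}=x$ bounds the expected number of such $j$ by $CsH/x=Csx^{-1/(2-\delta)}$.
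Integrating against $rx^{r-1}dx$ and using $|I\beta_j|\le M$ gives the second claim.

For (ii), take $\alpha=x^{1/(2-\delta)}$, assign all pulses to distinct coordinates, and multiply the path by $x/\varpi\le1$.
The claim follows from \eqref{pulse}.
\stoppf

\subsection{The error of the running estimator}

We say that a bound holds \emph{with high probability} (w.h.p.) if, for every $\kappa>0$, it holds with probability at least $1-p^{-\kappa}$ for large $n$, uniformly over $\PP$, with constants that may depend on $\kappa$.
Any $p^C$ such bounds hold simultaneously w.h.p.

Define $Q$ by letting $dQ/dP$ be the stochastic exponential of $-\int(\sigma_t^{-1}\mu_t)^\top dB_t$ at time $1$.
Since $\|\sigma_t^{-1}\mu_t\|_2^2\le M$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{girsanov}
\E_P[\,|\chi|\mid\FF_t]\le e^{M/2}\big(\E_Q[\chi^2\mid\FF_t]\big)^{1/2}
\end{equation}
for every random variable $\chi$.
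Thus, a bound that holds w.h.p.\ under $Q$ also does so under $P$, and we work under $Q$ in this subsection.
By Girsanov's theorem, $X$ and $Z$ are orthogonal $Q$-martingales.
The drift of $\beta_j$ changes by at most $(M\Sigma_{\beta,jjt})^{1/2}$, so the drift of $\beta$ still has $\ell_1$ norm at most $Cs$.

Let $z_i=\sqrt n\,\Delta_i^nZ$.
Integration by parts gives $y_i=x_i^\top\beta_{t_i}+z_i+r_i$, where
\[
r_i=-\sqrt n\Big\{\int_{t_{i-1}}^{t_i}(X_t-X_{t_{i-1}})^\top d\beta_t+\sum_m\Delta_i^n[X_m,\beta_m]\Big\}.
\]
Write $\E_{i-1}$ and $\|\cdot\|_{(q)}$ for the conditional mean and the conditional $L^q$ norm given $\FF_{t_{i-1}}$.
We have $g^\top\Sigma_tg\le M\|g\|_1^2$, and $g^\top\Sigma_{\beta,t}g\le Cs^2\|g\|_{\max}^2$ by \eqref{l1}.
The Burkholder--Davis--Gundy inequality for continuous martingales holds with constant $C\sqrt q$.
Hence, for $q\ge2$ and $\FF_{t_{i-1}}$-measurable $g$,
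\begin{equation}\label{moments}
\begin{gathered}
\|g^\top x_i\|_{(q)}\le C\sqrt q\,\|g\|_1,\qquad\|z_i\|_{(q)}\le C\sqrt q,\qquad\E_{i-1}[x_iz_i]=0,\qquad\|r_i\|_{(q)}\le Cqs\epsilon,\\
\|g^\top\Delta_i^n\beta\|_{(q)}\le Cs\|g\|_{\max}\sqrt{q/n},\qquad|\E_{i-1}[g^\top\Delta_i^n\beta]|\le Cs\|g\|_{\max}/n .
\end{gathered}
\end{equation}
For $r_i$, we used that $\sup_{t\in[t_{i-1},t_i]}\|X_t-X_{t_{i-1}}\|_{\max}$ is a maximum of $p$ sub-Gaussian variables, with conditional $L^q$ norm at most $C\sqrt{qL/n}$.
In particular, w.h.p., $\|x_i\|_{\max}\le C\sqrt L$ and $|r_i|\le CLs\epsilon$ for all $i$.

\begin{lemma}\label{lem-freedman}
Let $(\chi_i)$ be a sequence of at most $n$ variables adapted to a discrete filtration.
Suppose that, conditionally on the past, $\|\chi_i\|_{(q)}\le bq^2$ for all $q\ge2$, where $b$ is deterministic.
Then, w.h.p., for all $m$,
\[
\Big|\sum_{i\le m}(\chi_i-\E_{i-1}\chi_i)\Big|\le C\Big(L\sum_{i\le m}\E_{i-1}\chi_i^2\Big)^{1/2}+CbL^3 .
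\]
\end{lemma}

\noindent\textbf{Proof.}
Let $\kappa\ge4$.
By Markov's inequality with $q=\kappa L$, the conditional probability that $|\chi_i|>eb(\kappa L)^2$ is at most $p^{-\kappa}$.
Truncation at this level changes the sum of the conditional means by at most $4nbp^{-\kappa/2}\le4b$.
The inequality of \citet{freedman} states that a martingale $S$ with $S_0=0$ and increments bounded by $b'$ satisfies
\[
\Pr\big(|S_m|\ge x\text{ and }\langle S\rangle_m\le v\text{ for some }m\big)\le2\exp\{-x^2/(2v+2b'x)\}.
\]
Apply it to the centered truncated variables, with $x=C(\sqrt{vL}+bL^3)$ and $v=2^ab^2$ for the integers $0\le a\le\log_2(32n)$.
Since $\langle S\rangle_m\le16nb^2$, a union bound completes the proof.
\stoppf

\begin{lemma}\label{lem-pilot}
W.h.p., $\max_{k_0\le i\le n}\|\hat\beta_i-\beta_{t_i}\|_1\le C\sqrt h$.
\end{lemma}

\noindent\textbf{Proof.}
Fix $i$, and let all time indices range over $\{i-k_0+1,\ldots,i\}$.
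Put $\hat\Sigma=k_0^{-1}\sum_mx_mx_m^\top$.
By Lemma \ref{lem-freedman} and Assumption \ref{assumption1}(a), w.h.p.,
\[
\|\hat\Sigma-\Sigma_{t_i}\|_{\max}\le C\sqrt L\,n^{-1/4},\qquad
\Big\|k_0^{-1}\sum_mx_m(z_m+r_m)\Big\|_{\max}\le Cs\sqrt L\,n^{-1/4}.
\]
For each $j$, summation by parts gives
\[
\sum_m(e_j^\top x_m)\,x_m^\top(\beta_{t_m}-\beta_{t_i})=-\sum_mF_m^\top\Delta_m^n\beta,\qquad F_m=\sum_{m'<m}(e_j^\top x_{m'})\,x_{m'} .
\]
W.h.p., $\|F_m\|_{\max}\le k_0\|\hat\Sigma\|_{\max}\le2Mk_0$.
Replace $F_m$ by zero when $\|F_m\|_{\max}>2Mk_0$.
Then \eqref{moments} and Lemma \ref{lem-freedman} bound the sum by $Ck_0s\sqrt L\,n^{-1/4}$.
Since $s\sqrt L\,n^{-1/4}=o(\lambda_n)$, the vector $\beta_{t_i}$ is feasible in \eqref{Dantzig}, and so $\|\hat\beta_i\|_1\le\|\beta_{t_i}\|_1\le Ms$.

The difference $v=\hat\beta_i-\beta_{t_i}$ therefore satisfies
\[
\|v\|_{\max}\le M\|\Sigma_{t_i}v\|_{\max}\le M\big(2\lambda_n+2Ms\|\hat\Sigma-\Sigma_{t_i}\|_{\max}\big)\le C\lambda_n .
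\]
Let $S=\{j:|\beta_{jt_i}|>\lambda_n\}$, which has at most $s\lambda_n^{-\delta}$ elements.
The inequality $\|\hat\beta_i\|_1\le\|\beta_{t_i}\|_1$ gives
\[
\|v\|_1\le2\sum_{j\in S}|v_j|+2\sum_{j\notin S}|\beta_{jt_i}|\le Cs\lambda_n^{1-\delta}\le Cn^{2c_\delta-(1-\delta)/4}.
\]
Finally, $(1-\delta)/4-\gamma/2=(1-\delta)^2/\{4(3-\delta)\}\ge2c_\delta$.
\stoppf

For an index $i$ in the block that starts at $i_0+1$, define
\[
\omega=\Omega_{t_{i_0}}e_j,\qquad u_{ji}=-K\nabla\Phi(G_{ji}^-)-\omega,\qquad v_{ji}=\E_{i-1}(u_{ji}^\top x_i)^2 ,
\]
so that $w_{ji}=(\omega+u_{ji})^\top x_i$.
We have $K\to\infty$, $K\eta=\sqrt h$, and $K^2L=kh$.
Since $\|\nabla\Phi\|_1\le1$, we also have $\|u_{ji}\|_1\le2K$ for large $n$.
If $\|\chi\|_{(q)}\le b\sqrt q$ for all $q\ge2$, then
\begin{equation}\label{product}
\E_{i-1}[(u_{ji}^\top x_i)^2\chi^2]\le Cb^2L\,(v_{ji}+1/n).
\end{equation}
Indeed, the event $|\chi|>Cb\sqrt L$ has conditional probability at most $p^{-8}$, so by H\"older's inequality it contributes at most $CK^2b^2p^{-4}\le Cb^2/n$.

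\begin{lemma}\label{lem-weights}
W.h.p., for every $j$ and every block, $\max_i\|G_{ji}\|_{\max}\le C\sqrt{kL}$ and $\sum_iv_{ji}\le Ck\sqrt h$, where $i$ ranges over the block.
\end{lemma}

\noindent\textbf{Proof.}
Fix $j$ and the block, and drop the subscript $j$.
Put $g_i=w_ix_i-e_j$.
W.h.p., $\eta\|g_i\|_{\max}\le CL\sqrt h\le1$.
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have
\[
\Phi(G_i)-\Phi(G_i^-)\le\nabla\Phi(G_i^-)^\top g_i+\eta\sum_m\pi_{im}g_{im}^2 ,
\]
where $(\pi_{im})_m$ is the predictable probability vector proportional to $\cosh(\eta\,e_m^\top G_i^-)$.
Multiply by $K$ and sum over the block up to an arbitrary index $i'$.
Using $\Phi(g)\ge\|g\|_{\max}$, $K\Phi(0)\le2k\sqrt h$, and $|\omega^\top G_{i'}|\le M\|G_{i'}\|_{\max}$, we obtain
\begin{equation}\label{potential}
(K-M)\|G_{i'}\|_{\max}+\sum_{i\le i'}u_i^\top g_i\le2k\sqrt h+\sqrt h\sum_{i\le i'}\sum_m\pi_{im}g_{im}^2 .
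\end{equation}

Consider the sum on the left.
With $\omega_t=\Omega_te_j$, we have $\Sigma_t\omega-e_j=\Sigma_t(\omega-\omega_t)=(\Sigma_t-\Sigma_{t_{i_0}})\omega$.
Hence, $(\omega-\omega_t)^\top\Sigma_t(\omega-\omega_t)\le2M^3\sqrt h$ on the block.
By the Cauchy--Schwarz inequality,
\[
\E_{i-1}[u_i^\top g_i]=v_i+n\,\E_{i-1}\int_{t_{i-1}}^{t_i}u_i^\top\Sigma_t(\omega-\omega_t)\,dt\ge\frac{v_i}{2}-M^3\sqrt h .
\]
Let $V=\sum_{i\le i'}v_i$.
Apply Lemma \ref{lem-freedman} with $b=CK^2$ to $(u_i^\top x_i)w_i$ and to $(u_i^\top x_i)^2$.
By \eqref{product}, w.h.p.\ both centered sums are bounded by
\[
CKL\sqrt{V+1}+CK^2L^3\le V/8+CkhL^2\le V/8+Ck\sqrt h .
\]
Since $u_i^\top g_i=(u_i^\top x_i)w_i-u_i^\top e_j$, it follows that
\[
\sum_{i\le i'}u_i^\top g_i\ge3V/8-Ck\sqrt h,\qquad\sum_{i\le i'}(u_i^\top x_i)^2\le2V+Ck\sqrt h .
\]

For the right side of \eqref{potential}, we have w.h.p.
\[
\sum_m\pi_{im}g_{im}^2\le CL(u_i^\top x_i)^2+2\chi_i,\qquad\chi_i=\sum_m\pi_{im}\big\{e_m^\top(x_ix_i^\top\omega-e_j)\big\}^2 .
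\]
Here $\|\chi_i\|_{(q)}\le Cq^2$, so Lemma \ref{lem-freedman} gives $\sum_i\chi_i\le Ck$.
Substituting these bounds in \eqref{potential} yields
\[
(K-M)\|G_{i'}\|_{\max}+(3/8-CL\sqrt h)V\le Ck\sqrt h=CK\sqrt{kL}.
\]
The lemma follows because $K\to\infty$ and $L\sqrt h\to0$.
\stoppf

Define the one-step error and its leading term by
\[
D_{ji}=U_{ji}-U_{j,i-1}-\int_{t_{i-1}}^{t_i}\beta_{jt}\,dt,\qquad\xi_{ji}=\frac1n(\omega^\top x_i)z_i .
\]
Call a random set $\cA\subset\{k_0+1,\ldots,n\}$ \emph{admissible} if $\{i\in\cA\}\in\FF_{t_{i-1}}$ for all $i$ and its intersection with each block consists of consecutive indices.

\begin{lemma}\label{lem-decomp}
There are random variables $b_{ji}\ge0$ with $\sum_jb_{ji}\le Cs^2\epsilon/n$ a.s.\ for all $i$, such that the following holds.
For any $j$ and any admissible $\cA$, let $N$ be the number of blocks that meet $\cA$, and let $T=Nh$.
Then, w.h.p.,
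\[
\Big|\sum_{i\in\cA}\xi_{ji}\Big|\le C\epsilon\sqrt T
\quad\text{and}\quad
\Big|\sum_{i\in\cA}(D_{ji}-\xi_{ji})\Big|\le C\sqrt{T/n}+C\epsilon T+\sum_{i\in\cA}b_{ji}.
\]
\end{lemma}

\noindent\textbf{Proof.}
We first define $b_{ji}$.
Put $a=\Omega_{t_{i_0}}\E_{i-1}[x_ir_i]$.
Let $\bar a$ be obtained from $a$ by setting to zero all entries with $|a_j|\le\epsilon$, and let $b_{ji}=|\bar a_j|/n$.
By Assumption \ref{assumption1}(a)--(b),
\[
\E_{i-1}(\bar a^\top\Omega_{t_{i_0}}x_i)^2\le M\|\bar a\|_2^2+M^3\sqrt h\,\|\bar a\|_1^2 .
\]
Since $\epsilon\|\bar a\|_1\le\|\bar a\|_2^2$, the Cauchy--Schwarz inequality and \eqref{moments} give
\[
\|\bar a\|_2^2=\bar a^\top a\le Cs\epsilon\big(\|\bar a\|_2+h^{1/4}\|\bar a\|_1\big)\le Cs\epsilon\|\bar a\|_2+Csh^{1/4}\|\bar a\|_2^2 .
\]
As $sh^{1/4}\to0$, we obtain $\|\bar a\|_2\le Cs\epsilon$ and $\|\bar a\|_1\le Cs^2\epsilon$, as required.

Both claimed inequalities are trivial on $\{N=0\}$, so the bounds below are stated for $N\ge1$.
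We apply Lemma \ref{lem-freedman} to variables multiplied by the predictable indicator of $\{i\in\cA\}$, and we simplify with \eqref{growth}.
For $n\xi_{ji}$, this gives the bound $C(\sqrt{LNk}+L^3)\le Cn\epsilon\sqrt T$, which is the first claim.

From \eqref{weights}, \eqref{running}, and $y_i=x_i^\top\beta_{t_i}+z_i+r_i$, we have
\begin{align*}
n(D_{ji}-\xi_{ji})={}&(u_{ji}^\top x_i)z_i+w_{ji}r_i-(G_{ji}^-)^\top\Delta_i^n\beta\\
&+\Big\{G_{ji}^\top(\beta_{t_i}-\hat\beta_i)-(G_{ji}^-)^\top(\beta_{t_{i-1}}-\hat\beta_{i-1})\Big\}
+n\int_{t_{i-1}}^{t_i}(t-t_{i-1})\,d\beta_{jt}.
\end{align*}
We sum the five terms over $\cA$ on the events of Lemmas \ref{lem-pilot} and \ref{lem-weights}.

The first term has conditional mean zero.
By \eqref{product}, its sum is at most
\[
CL(Nk\sqrt h+1)^{1/2}+CKL^3\le C\sqrt{Nk}.
\]

The second term satisfies the condition of Lemma \ref{lem-freedman} with $b=CKs\epsilon=Csh$.
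Its centered sum is therefore at most $Csh(\sqrt{LNk}+L^3)\le C\sqrt{Nk}$.
Its conditional mean is $a_j+\E_{i-1}[(u_{ji}^\top x_i)r_i]$, which is bounded by $\epsilon+nb_{ji}+Cs\epsilon\sqrt{v_{ji}}$.
Since $\sum_i\sqrt{v_{ji}}\le Ckh^{1/4}$ on each block, the means add up to at most $CNk\epsilon+n\sum_{i\in\cA}b_{ji}$.

In the third term, replace $G_{ji}^-$ by zero if it violates the bound in Lemma \ref{lem-weights}.
By \eqref{moments}, the conditional mean is at most $Cs\sqrt h\,\epsilon\le C\epsilon$, and the centered sum is at most $Cs\sqrt{hL}(\sqrt{LNk}+L^3)\le C\sqrt{Nk}$.

The fourth term telescopes within each block.
Each block contributes at most $C\sqrt{kL}\sqrt h=Ck\epsilon$.

The fifth term is w.h.p.\ at most $C\epsilon$ for all $i$, because $\beta_j$ has bounded drift and volatility.

The total is at most $C\sqrt{Nk}+CNk\epsilon+n\sum_{i\in\cA}b_{ji}$, and division by $n$ proves the second claim.
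\stoppf

\subsection{Proof of Theorem \ref{Thm2}}

Expectations are now under $P$ unless stated otherwise, and we identify a window with the time interval that it covers.
The standardized thresholds $\rho_l=\theta_l\sqrt{n/H_l}$ satisfy
\begin{equation}\label{rho}
H_l=\rho_l^{2\gamma}n^{-\gamma},\qquad1\le\rho_0\le C,\qquad\rho_{l+1}=2^{1/(2\gamma)}\rho_l .
\end{equation}
Let $\err_j=|\tilde{I\beta}_j-I\beta_j|$, and define
\[
\Lambda_{jJ}=\int_J|\beta_{jt}|\,dt,\qquad R_{jJ}=\sum_{i\in J}b_{ji},\qquad R_j=\sum_{i>k_0}b_{ji}+\int_0^{t_{k_0}}|\beta_{jt}|\,dt .
\]
By Lemma \ref{lem-decomp} and \eqref{l1}, $\sum_jR_j\le Cs^2\epsilon$ a.s.

\medskip\noindent\emph{Step 1: the noise in a window.}
For a window $J$ of level $l$, put
\[
\zeta_{jJ}=C_1\sqrt{H_l/n}+\max_{i\in J}\Big|\sum_{m\in J,\,m\le i}\xi_{jm}\Big|,
\]
where $C_1$ is a large constant.
Doob's inequality gives $\E_Q[\zeta_{jJ}^2\mid\FF_{\inf J}]\le CH_l/n$.
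By \eqref{girsanov},
\begin{equation}\label{zeta-mean}
\E[\zeta_{jJ}\mid\FF_{\inf J}]\le C\sqrt{H_l/n}\le C\theta_l .
\end{equation}
Let $\cA_{jl}=\bigcup_J\{i\in J:i>\tau_{jJ}\}$ be the set of kept indices, and let $\cA_{j,-1}=\{k_0+1,\ldots,n\}$.
These sets are admissible, because $U_{ji}$ is $\FF_{t_i}$-measurable.
Apply Lemma \ref{lem-decomp} to them and to all deterministic intervals of indices.
If $C_0$ and $C_1$ are large enough, there is an event $\mathcal E$ with $P(\mathcal E)\ge1-p^{-3}$ on which, for all $j$, $l$, and $J$,
\begin{align}
\Big|\sum_{i\in\cA_{jl}}D_{ji}\Big|&\le C_0\epsilon\sqrt{T_{jl}}+\sum_{i>k_0}b_{ji},\label{E1}\\
\max_{i\in J}\Big|\sum_{m\in J,\,m\le i}D_{jm}\Big|&\le\zeta_{jJ}+R_{jJ}\qquad\text{if }H_lL\le1,\label{E2}\\
\zeta_{jJ}&\le C_2\sqrt{H_lL/n},\label{E3}\\
\#\{J:\zeta_{jJ}>\theta_l/2\}&\le C/(H_l\rho_l^2)+CL^3 .\label{E4}
\end{align}
For \eqref{E4}, each of the at most $2/H_l$ indicators has conditional $Q$-mean at most $C/\rho_l^2$ by Chebyshev's inequality, and we apply Lemma \ref{lem-freedman} along the windows.

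Let $l^*$ be the first level with $\rho_l\ge2C_2\sqrt L$.
By \eqref{rho} and \eqref{growth}, it exists for large $n$, and all $0\le l\le l^*$ satisfy $\rho_l\le C\sqrt L$ and $H_lL^4\le1$.
By \eqref{E3}, the count in \eqref{E4} is zero at $l=l^*$.

\medskip\noindent\emph{Step 2: the discarded part of the integral.}
For $0\le l\le l^*$, define
\[
m_{jl}=\sum_J\min\{\Lambda_{jJ},\ 2\theta_l+\zeta_{jJ}\}+R_j .
\]
Since $(\theta_l/H_l)^{1-\delta}=H_l$ and $s\epsilon\le H_l$, Lemma \ref{lem-mass} and \eqref{zeta-mean} give
\begin{equation}\label{mass}
\E\sum_jm_{jl}\le CsH_l .
\end{equation}
We now work on $\mathcal E$.
By definition, $|U_{j,\tau_{jJ}-1}-U_{ji_J}|\le\theta_l$, and the integral of $|\beta_j|$ over one sampling interval is at most $M/n\le\theta_l$.
By \eqref{E2}, the integral of $\beta_j$ over the discarded part of $J$ is therefore at most $2\theta_l+\zeta_{jJ}+R_{jJ}$ in absolute value.
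It is also at most $\Lambda_{jJ}$.
Summing over $J$ and using \eqref{E1}, we find
\begin{equation}\label{dist}
\mathrm{dist}(I\beta_j,\mathcal I_{jl})\le2m_{jl}\quad(0\le l\le l^*),\qquad\mathrm{dist}(I\beta_j,\mathcal I_{j,-1})\le R_j .
\end{equation}

If $J$ is triggered, then $\Lambda_{jJ}+\zeta_{jJ}+R_{jJ}>\theta_l$ by \eqref{E2}.
Hence, either $\zeta_{jJ}>\theta_l/2$ or $\min\{\Lambda_{jJ},2\theta_l\}+R_{jJ}>\theta_l/2$.
The latter occurs in at most $2m_{jl}/\theta_l$ windows.
With \eqref{E4}, this gives
\begin{equation}\label{time}
T_{jl}\le\frac{2H_lm_{jl}}{\theta_l}+\frac{C}{\rho_l^2}\,\mathbf 1(l<l^*),\qquad0\le l\le l^* .
\end{equation}

\medskip\noindent\emph{Step 3: the projections.}
Suppose that an interval is within distance $b$ of a number $\vartheta$, and let $x'$ be the projection of $x$ onto it.
Then $|x'-\vartheta|$ is at most $b$ plus the length of the interval.
It is also at most $\max\{b,|x-\vartheta|\}$.
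We use the first fact at level $l$ and the second at all later projections.
By \eqref{dist},
\begin{equation}\label{oracle}
\err_j\le2C_0\epsilon\sqrt{T_{jl}}+2\max_{0\le l'\le l}m_{jl'}\quad(0\le l\le l^*),\qquad\err_j\le2C_0\epsilon+R_j .
\end{equation}

\medskip\noindent\emph{Step 4: the $\ell_1$ bounds.}
At $l=l^*$, the number $T_{jl}/H_l$ is an integer not exceeding $2m_{jl}/\theta_l$, so its square root obeys the same bound.
Thus, $\epsilon\sqrt{T_{jl}}\le2m_{jl}\sqrt L/\rho_l\le Cm_{jl}$, and
\begin{equation}\label{l1-oracle}
\err_j\le C\max_{0\le l\le l^*}m_{jl}.
\end{equation}
By \eqref{mass} and \eqref{rho},
\[
\E\Big[\mathbf 1_{\mathcal E}\sum_j\err_j\Big]\le Cs\sum_{l=0}^{l^*}H_l\le CsH_{l^*}\le Cs(L/n)^\gamma .
\]
Moreover, $m_{jl}\le\int_0^1|\beta_{jt}|\,dt+R_j$.
Hence, \eqref{oracle} and \eqref{l1-oracle} give
\[
\err_j\le C\min\Big\{\int_0^1|\beta_{jt}|\,dt,\ \epsilon\Big\}+CR_j .
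\]
Under the additional condition in Theorem \ref{Thm2}, the sum of these bounds is at most $C(s\epsilon^{1-\delta}+s^2\epsilon)$.

\medskip\noindent\emph{Step 5: the $\ell_2$ bound.}
Put $\bar m_j=\sum_{l=0}^{l^*}m_{jl}/\rho_l$.
Since $2\gamma<1$, \eqref{mass} and \eqref{rho} give
\[
\E\sum_j\bar m_j\le Csn^{-\gamma}\sum_{l\ge0}\rho_l^{2\gamma-1}\le Csn^{-\gamma}.
\]
For $l'\le l$, we have $m_{jl'}\le\rho_l\bar m_j$.
Also, $\epsilon^2H_lm_{jl}/\theta_l\le\epsilon\sqrt{H_lL}\,\bar m_j\le\epsilon\bar m_j$.
By \eqref{time} and \eqref{oracle},
\[
\err_j\le C\Big\{\rho_l\bar m_j+\sqrt{\epsilon\bar m_j}+\frac{\epsilon}{\rho_l}\mathbf 1(l<l^*)\Big\},\qquad0\le l\le l^* .
\]
If $\bar m_j<\epsilon$, take the first $l\le l^*$ with $\rho_l^2\bar m_j\ge\epsilon$, or $l=l^*$ if there is none.
By \eqref{rho}, $\rho_l^2\bar m_j\le C\epsilon$, and so $\err_j\le C\sqrt{\epsilon\bar m_j}$.
If $\bar m_j\ge\epsilon$, the last bound in \eqref{oracle} gives $\err_j\le C\sqrt{\epsilon\bar m_j}+R_j$.
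Therefore, by \eqref{growth},
\[
\E\Big[\mathbf 1_{\mathcal E}\sum_j\err_j^2\Big]\le Cs\epsilon n^{-\gamma}+Cs^4\epsilon^2\le Cs\epsilon n^{-\gamma}.
\]

Finally, $\err_j\le2M$ always holds.
The complement of $\mathcal E$ thus contributes at most $Cp^{-2}\le C/n$ to either risk, which is negligible.
\stoppf

\subsection{Proofs of Theorems \ref{Thm3} and \ref{Thm4}}

We use Fano's inequality in the following form \citep[see][Section 2.7]{tsybakov}.
If a label is uniform on $p_0$ values and the corresponding laws have pairwise Kullback--Leibler divergences at most $\mathcal K$, then any guess of the label is wrong with probability at least $1-(\mathcal K+\log2)/\log p_0$.

Consider the pulse paths with $X=B$, $Z=W$, and $\alpha\ge n^{-1/(3-\delta)}=n^{-(1-\gamma)/2}$.
Since $s\le n^{\gamma/8}$ and $n\le p^2$, \eqref{pulse} gives $m_0d\le p^{1-3\gamma/4}$.
For large $n$, we can therefore form $m_0d$ disjoint \emph{pools}, each with $p_0\ge p^{\gamma/2}$ coordinates.
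In each pool that we use, we draw one coordinate uniformly and independently and call it the \emph{label}.
Only labels receive pulses.

Given an estimator $\hat\vartheta$, we guess the label of a pool by maximizing $\hat\vartheta_j$ over the pool.
If the guess is wrong and the label has integrated coefficient $x$, then the $\ell_1$ error in that pool is at least $x$, and the squared $\ell_2$ error is at least $x^2/2$.
If $\mathcal K\le\gamma L/10$, the guess is wrong with probability at least $3/4$ for large $n$.

For a fixed path, the pairs $(x_i,y_i)$ are independent, $x_i$ is standard normal, and
\[
y_i\mid x_i\sim N(x_i^\top\bar\beta_i,\ \varsigma_i^2),\qquad
\bar\beta_i=n\int_{t_{i-1}}^{t_i}\beta_t\,dt,\qquad
\varsigma_i^2=1+n\int_{t_{i-1}}^{t_i}\|\beta_t-\bar\beta_i\|_2^2\,dt .
\]
Since $1/n\le1/(4d)$, each sampling interval meets pulses from at most one period, and these pulses lie on distinct coordinates.
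Thus, $\varsigma_i^2$ does not depend on the assignment.
If $\bar\phi_i$ is the average of a given pulse over $[t_{i-1},t_i]$, then \eqref{pulse} gives
\begin{equation}\label{energy}
\sum_i\bar\phi_i^2\le4n\alpha^{3-\delta}.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{Thm3}.}
First, consider the $\ell_1$ norm.
Take $\alpha^{3-\delta}=\gamma L/(40n)$, and give each pulse its own pool.
Condition on all labels but one.
Moving the corresponding pulse from coordinate $j$ to $j'$ gives the divergence
\[
\sum_i\frac{\bar\phi_i^2\,\E(x_{ij}-x_{ij'})^2}{2\varsigma_i^2}\le\sum_i\bar\phi_i^2\le\frac{\gamma L}{10},
\]
where $x_{ij}=e_j^\top x_i$.
The Bayes risk is therefore at least $\frac34m_0d\,\varpi\ge cs\alpha^{1-\delta}\ge cs(L/n)^\gamma$.

Now, consider the $\ell_2$ norm.
Take $\alpha^{3-\delta}=1/n$ and $N=\lceil C_3\sqrt{d/L}\,\rceil$, where $C_3$ is a large constant.
Then $d$ is of order $n^\gamma$, and for large $n$ we have $N\le C\sqrt{d/L}$ and $N\le d/16$.
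Give each slot $N$ pools.
In each period, each slot independently assigns its pulse to one of its $N$ labels, chosen uniformly.

Fix a slot and one of its pools.
Condition on all other labels and on the choices of all other slots.
Given that the remaining label is $j$, the data from different periods are independent.
Their density in one period is
\[
\bar f_j=\frac1N\Big(f_j+\sum_{m\in\mathcal L}f_m\Big),
\]
where $\mathcal L$ contains the other $N-1$ labels of the slot, and $f_m$ is the density when the pulse is assigned to $m$.
For any two such densities, a Gaussian calculation and \eqref{energy} give, for large $n$,
\[
\int\frac{f_j^2}{f_m}=\prod_i\E\exp\Big\{\frac{\bar\phi_i^2(x_{ij}-x_{im})^2}{\varsigma_i^2}\Big\}
\le\prod_i(1-4\bar\phi_i^2)^{-1/2}\le\exp\Big(4\sum_i\bar\phi_i^2\Big)\le e^{16}.
\]
By convexity, $1/\bar f_{j'}$ is at most the average of $1/f_m$ over $m\in\mathcal L\cup\{j'\}$.
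Since the Kullback--Leibler divergence is bounded by the $\chi^2$ divergence,
\[
\mathrm{KL}(\bar f_j,\bar f_{j'})\le\frac1{N^2}\int\frac{(f_j-f_{j'})^2}{\bar f_{j'}}
\le\frac1{N^2}\max_m\int\frac{f_j^2+f_{j'}^2}{f_m}\le\frac{2e^{16}}{N^2}.
\]
The sum over the $d$ periods is at most $2e^{16}L/C_3^2\le\gamma L/10$ if $C_3$ is large enough.
Thus, the label is guessed wrongly with probability at least $3/4$.

The number of pulses that the label receives is binomial with parameters $d$ and $1/N$.
By Chebyshev's inequality, it is at least $d/(2N)$ with probability at least $1-4N/d\ge3/4$.
In that case, its integrated coefficient is at least $d\varpi/(2N)\ge\alpha/(8N)$.
Both events occur with probability at least $1/2$.
Summing over the $m_0N$ pools, the Bayes risk is at least
\[
c\,\frac{m_0\alpha^2}{N}\ge cs\alpha^{2-\delta}\sqrt{L/d}\ge cs\alpha^{1-\delta}\sqrt{L\alpha^{3-\delta}}=csn^{-\gamma}\epsilon .
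\]
Both priors are supported on deterministic Lipschitz paths, which completes the proof.
\stoppf

\noindent\textbf{Proof of Theorem \ref{Thm4}.}
Consider (i).
We first show that $h_n\ge\epsilon/2$.
The $p$ models with $X=B$, $Z=W$, and constant coefficients $\beta=(\epsilon/2)e_j$ have pairwise divergences at most $L/4$.
If $h_n<\epsilon/2$, the largest entry of $\hat{I\beta}$ identifies $j$ with probability at least $1/2$, which contradicts Fano's inequality for large $n$.

Now apply Theorem \ref{Thm1}(ii) with $x=\epsilon/5<h_n/2$.
Its condition on $p$ holds because $x^{1/(2-\delta)}\ge n^{-1/(3-\delta)}$ for large $n$.
With probability at least $1/2$, all entries of $I\beta$ that equal $x$ are estimated by zero.
The risk is therefore at least $csx^{r-1/(2-\delta)}$.

For (ii), take $x=\epsilon\sqrt{\gamma/10}$ and $\alpha=x^{1/(2-\delta)}$.
Give each pulse its own pool, and multiply the path by $x/\varpi$.
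Changing one label changes the law of $I\beta+n^{-1/2}\mathcal N$ by the divergence $nx^2=\gamma L/10$.
Hence, the Bayes risk is at least $c\,m_0d\,x^r\ge cs\epsilon^{r-1/(2-\delta)}$.
\stoppf

\end{document}
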